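# Dyadic packings of $T$-joins without the matching lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdi, Cornuéjols and Palion proved that, for nonnegative integer edge capacities, some maximum fractional packing of $T$-joins has only powers of two as denominators. Their proof relies on Lovász's matching lattice theorem. We give a short proof that uses only the Edmonds–Johnson description of the $T$-join polyhedron and basic facts about cones. The matching lattice theorem is replaced by an elementary lemma on two set families with an exchange property.

## 1 Introduction

Consider a graph $G=(V,E)$ and a nonempty set $T\subseteq V$ with $|T|$ even. Parallel edges are allowed, while loops play no role and are discarded. A *$T$-join* is an edge set whose odd-degree vertices are precisely those of $T$. A *$T$-cut* is a cut $\delta(U)$ for which $|U\cap T|$ is odd. By parity, each $T$-join meets each $T$-cut.

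How many $T$-joins fit fractionally within given capacities $w\in\mathbb{Z}^E_{\ge0}$? The answer is the value of the linear program

$$
(D)\qquad
\begin{array}{lll}
\max & \mathbf{1}^\top y & \\
\text{s.t.} & \sum(y_J : e\in J)\le w_e & \forall e\in E\\
& y_J\ge 0 & \forall J \text{ a } T\text{-join}.
\end{array}
$$

A theorem of Edmonds and Johnson [10] shows that this value is the minimum capacity of a $T$-cut. Which denominators are needed to attain it? An example of Seymour shows that halves are not enough [14]. His *Dyadic Conjecture* on ideal clutters ([13], §79.3e) predicts that powers of two are. Call a number *dyadic* if it equals $a/2^k$ for integers $a$ and $k\geq 0$, and call a vector dyadic if all of its entries are. Abdi, Cornuéjols and Palion established the prediction for $T$-joins:

**Theorem 1.1** ([3])**.** *For every graph $G=(V,E)$, every nonempty $T\subseteq V$ with $|T|$ even, and every $w\in\mathbb{Z}^E_{\ge0}$, the optimum of $(D)$ is attained by a dyadic vector.*

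The proof in [3] reduces the problem to perfect matchings in $r$-graphs by contracting cuts, doubling edges and splitting off. It then applies a theorem of the alternative for dyadic linear programs [1], together with Lovász's matching lattice theorem [12]. This last theorem is where the difficulty lies. It has been reproved by Carvalho, Lucchesi and Murty [8] and, more briefly, by Abdi, Cornuéjols, Liu and Silina [2]. All three proofs use the theory of bricks and have to identify the Petersen graph as an exception.

Here we prove Theorem 1.1 directly, with no reduction to matchings, no bricks and no exceptional graph. We show that, under a natural hypothesis, a $T$-cut is met by a suitable $T$-join in exactly three or five edges. The inequality for that cut then has slack $2$ or $4$ at the $T$-join. Dividing by this slack preserves dyadic numbers, which allows an induction on the faces of a cone.

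Several parts of this plan have precedents. The "three or five" phenomenon is known for separating cuts of bricks, from work of Carvalho, Lucchesi and Murty [7] and of Campos and Lucchesi [6], who also show that five is needed only for the Petersen graph. Perfect matchings meeting a cut three times are used to build lattice bases in [2, 8]. Guenin and Tunçel ([11], §3.1 and Corollary 5.2) showed how small slacks between consecutive faces yield dyadic solutions, and deduced the Dyadic Conjecture for ideal binary clutters in which every member meets every minimal cover at most five times. Our final rounding step is a direct form of their principle. Alghasi, Guenin and Tunçel ([4], Proposition 5) find intersections of size three in binary clutters, but that result does not keep the new set in a prescribed face, as we must. Our contribution is Lemma 2.1, which gives the "three or five" statement a short proof valid for $T$-joins, and the resulting route to Theorem 1.1.

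## 2 Exchange families and the cone of $T$-joins

This section prepares two tools: the "three or five" lemma, and the cone on which the induction takes place.

**Exchange families.** A family $\mathcal F$ of subsets of a finite set is an *exchange family* if

$$
\text{for all } X,Y\in\mathcal F \text{ and } e\in X\triangle Y,\text{ there is } f\in (X\triangle Y)-\{e\} \text{ with } X\triangle\{e,f\}\in\mathcal F. \tag{1}
$$

These are the even delta-matroids (see Bouchet [5]), but we need nothing beyond the definition. The last part of the next proof is a variant of the classical fact that a graph with at least two vertices and no induced four-vertex path has twins [9].

**Lemma 2.1.** *Let $S$ be a finite set with $|S|\ge2$. If two exchange families on $S$ both contain $S$ and all of its singletons, then they have a common member of size three or five.*

*Proof.* Call the members of the first family *red* and those of the second *blue*. Assume that no triple has both colours. The following statements hold for red, and likewise for blue. In each of them, different letters denote different elements.

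(a) *Any two elements $a,b$ lie in a red triple.* Apply (1) with $X=\{a\}$, $Y=S$ and $e=b$.

(b) *No four-element set contains exactly one red triple.* If $\{a,b,c\}$ is red, apply (1) with $X=\{a,b,c\}$, $Y=\{d\}$ and $e=d$ to get a second red triple in $\{a,b,c,d\}$.

(c) *If $\{o,a,b\}$ and $\{o,c,d\}$ are red, then so is one of $\{o,a,d\}$, $\{o,b,d\}$, $\{o,a,b,c,d\}$.* Apply (1) with $X=\{o,a,b\}$, $Y=\{o,c,d\}$ and $e=d$.

Fix $o\in S$. Form a graph on $S-\{o\}$ in which $ab$ is a red edge if $\{o,a,b\}$ is red, and a blue edge if $\{o,a,b\}$ is blue. No edge has both colours, and by (a) there is at least one edge. A vertex $c$ *splits* an edge $ab$ if $ac$ and $bc$ are edges of different colours.

**Claim 1.** *If $ab$ is a red edge and $bc$ is a blue edge, then $ac$ is an edge.*

*Proof of Claim.* Otherwise (b), applied to $\{o,a,b,c\}$ once for each colour, shows that $\{a,b,c\}$ is both red and blue. $\diamondsuit$

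**Claim 2.** *Every edge is split by some vertex.*

*Proof of Claim.* Say $ab$ is red. By (a) there is a blue triple $\{a,b,c\}$, and $c\ne o$ since $\{o,a,b\}$ is red. By (b), one of the two other triples in $\{o,a,b,c\}$ is red and one is blue. So $c$ splits $ab$. $\diamondsuit$

Choose a minimal vertex set $Z$ that spans at least one edge and contains a splitting vertex for every edge it spans. Such a set exists by Claim 2. It contains a triangle using both colours. After swapping the colours if necessary, some $a\in Z$ has two red neighbours in $Z$ that are joined by a blue edge. Consider the graph of blue edges on the red neighbours of $a$ in $Z$, and let $Z'$ be the vertex set of a component with at least one edge.

Since $a\notin Z'$, the minimality of $Z$ shows that some edge within $Z'$ is split by a vertex $d\in Z-Z'$. Thus $d$ has both a red and a blue neighbour in $Z'$, and in particular $d\neq a$. The blue neighbour is a red neighbour of $a$, so $ad$ is an edge by Claim 1. This edge is blue, for otherwise $d$ would belong to $Z'$. All edges from $a$ to $Z'$ are red, so Claim 1 now shows that $d$ is adjacent to every vertex of $Z'$.

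As $Z'$ is connected in blue and $d$ sends edges of both colours to it, there is a blue edge $bc$ within $Z'$ with $bd$ blue and $cd$ red. Hence

$$
ab,\ cd,\ ac \ \text{ are red},\qquad ad,\ bc,\ bd \ \text{ are blue}.
$$

The edges $ab,cd$ are red and neither $ad$ nor $bd$ is, so $\{o,a,b,c,d\}$ is red by (c). The edges $ad,bc$ are blue and neither $ac$ nor $dc$ is, so the same set is blue by (c). $\square$

**Three or five edges.** Given $R\subseteq T$, call a $T$-join *$R$-tight* if it has degree one at each vertex of $R$. The two sides of a cut give two exchange families, by the usual alternating path argument (compare [5]).

**Lemma 2.2.** *Let $R\subseteq T$, let $B$ be a $T$-cut, and let $J$ be an $R$-tight $T$-join with $|J\cap B|\geq 2$. Suppose that for each $e\in J\cap B$, some $R$-tight $T$-join meets $B$ in exactly $\{e\}$. Then some $R$-tight $T$-join meets $B$ in exactly three or five edges.*

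*Proof.* Write $B=\delta(U)$ and $S:=J\cap B$. For $W\in\{U,V-U\}$, a *half on $W$* is a set of edges, each with an end in $W$, that has even degree at the vertices of $W-T$, odd degree at those of $W\cap T$, and degree one at those of $W\cap R$. Let

$$
\mathcal F_W:=\{I\cap B:\ I \text{ is a half on } W,\ I\cap B\subseteq S\}.
$$

Every $R$-tight $T$-join restricts to a half on each side. Conversely, two halves on opposite sides that agree on $B$ unite to an $R$-tight $T$-join. So both families contain $S$ and its singletons, and by Lemma 2.1 it remains only to verify (1) for $\mathcal F_W$.

Let $I,I'$ be halves on $W$ meeting $B$ in $X,Y\subseteq S$, respectively, and let $e\in X\triangle Y$. Every vertex of $W$ has even degree in $I\triangle I'$. Hence a trail in $I\triangle I'$ that enters $W$ along $e$ can be continued until it first leaves $W$, along an edge $f\in (X\triangle Y)-\{e\}$. Its edge set $Q$ has even degree at every vertex of $W$. If it visits a vertex of $W\cap R$, then it uses the unique edge of $I$ and the unique edge of $I'$ at that vertex. Therefore $I\triangle Q$ is a half on $W$, and it meets $B$ in $X\triangle\{e,f\}$. $\square$

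**The cone of $T$-joins.** We use the Edmonds–Johnson theorem in the following form, where $\chi$ denotes an incidence vector and $x(B):=\sum_{e\in B}x_e$.

**Theorem 2.3** ([10]; see [13], Chapter 29)**.** *The polyhedron $\{x\in\mathbb R^E_{\ge0}: x(B)\ge1 \text{ for all } T\text{-cuts } B\}$ equals $\operatorname{conv}\{\chi_J: J\text{ a }T\text{-join}\}+\mathbb R^E_{\ge0}$.*

By scaling, the pointed cone

$$
K(G,T):=\{(x,t)\in\mathbb R^E\times\mathbb R:\ x\ge \mathbf 0,\ t\ge0,\ x(B)-t\ge0 \text{ for all } T\text{-cuts } B\}
$$

is generated by the $0,1$ vectors $(\chi_J,1)$, for $J$ a $T$-join, and $(\chi_e,0)$, for $e\in E$. We call these the *generators*. As for any finitely generated cone, a face is generated by the generators it contains, and its relative interior consists of the combinations of these generators in which every coefficient is positive.

## 3 Proof of the main theorem

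Call a point of $K(G,T)$ *good* if it is a combination of generators with nonnegative dyadic coefficients. A dyadic point $(w,\tau)$ is good precisely when $(D)$, with capacities $w$, has a dyadic feasible solution of value $\tau$. Indeed, the coefficients of the generators $(\chi_e,0)$ are the unused capacities.

**Theorem 3.1.** *Every dyadic point of $K(G,T)$ is good.*

*Proof.* Let $z=(w,\tau)$ be such a point, and let $F$ be the smallest face containing it. We use induction on $|V|$ and, for fixed $|V|$, on $\dim F$. If $\tau=0$, then $z$ is clearly good. So let $\tau>0$, in which case $\dim F\ge1$.

We start with the standard gluing along a cut, which also appears in [3].

**Claim 1.** *If $w(B)=\tau$ for a $T$-cut $B=\delta(U)$ with $|U|,|V-U|\ge2$, then $z$ is good.*

*Proof of Claim.* Obtain $G_1$ by shrinking $U$ to one vertex, and $G_2$ by shrinking $V-U$. Let $T_i$ consist of the new vertex of $G_i$ and the surviving vertices of $T$. The $T_i$-cuts of $G_i$ are $T$-cuts of $G$, so the restriction of $z$ lies in $K(G_i,T_i)$, and it is good by induction. Thus, for a large enough $k$ and for $i=1,2$, there is a list of $2^k\tau$ $T_i$-joins of $G_i$ that uses each edge $e$ at most $2^kw_e$ times.

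Each listed join meets $B$, and $2^kw(B)=2^k\tau$. So each has exactly one edge in $B$, and each $e\in B$ occurs exactly $2^kw_e$ times in each list. Pair off the two lists so that partners share their edge of $B$. The unions of partners are $2^k\tau$ $T$-joins of $G$ using each edge $e$ at most $2^kw_e$ times. Give each of them weight $2^{-k}$. $\diamondsuit$

From now on, assume that Claim 1 does not apply. The $T$-cuts of capacity $\tau$ are then the cuts $\delta(v)$ with $v$ in $R:=\{v\in T: w(\delta(v))=\tau\}$. Let $H$ be the spanning subgraph of $G$ formed by the edges of positive capacity. Since $F$ is determined by the inequalities that are tight at $z$,

$$
(\chi_J,1)\in F \iff J \text{ is an } R\text{-tight } T\text{-join of } H. \tag{2}
$$

Let $F'$ be any facet of $F$, possibly $\{\mathbf 0\}$.

**Claim 2.** *There are a defining inequality $s\ge0$ of $K(G,T)$ and a generator $g_0\in F$ such that $s$ vanishes on $F'$ and $s(g_0)\in\{1,2,4\}$.*

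*Proof of Claim.* If a coordinate vanishes on $F'$ but not on $F$, take it as $s$. It equals $1$ at some generator in $F$. So assume that there is no such coordinate.

Then, for some $T$-cut $B$, the function $s(x,t)=x(B)-t$ vanishes on $F'$ and is positive at some generator $g\in F$. If $g=(\chi_e,0)$, then $s(g)=1$ and we are done. Otherwise $g=(\chi_J,1)$ with $|J\cap B|\ge2$.

Let $e\in J\cap B$. The coordinate $x_e$ does not vanish on $F$, so it equals $1$ at some generator in $F'$. As $s$ vanishes there, this generator has the form $(\chi_{J_e},1)$ with $J_e\cap B=\{e\}$. By (2), Lemma 2.2 applies in $H$. It gives a generator $g_0=(\chi_{J_0},1)\in F$ with $|J_0\cap B|\in\{3,5\}$, that is, with $s(g_0)\in\{2,4\}$. $\diamondsuit$

Because $F'$ has codimension one in $F$, we have

$$
\operatorname{span}F'=\{p\in\operatorname{span}F: s(p)=0\}. \tag{3}
$$

Let $\Gamma$ be the set of generators in $F-F'$, so that $g_0\in\Gamma$. Since $z$ lies in the relative interior of $F$, we can write

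$$
z=p+\sum_{g\in\Gamma}\lambda_g\, g,
$$

where $p$ lies in the relative interior of $F'$ and every $\lambda_g$ is positive. For each $g\in\Gamma-\{g_0\}$, choose a dyadic number $\mu_g$ close to $\lambda_g$. Then define $\mu_{g_0}$ by

$$
\sum_{g\in\Gamma}\mu_g\, s(g)=s(z). \tag{4}
$$

The number $\mu_{g_0}$ is dyadic, because $s(z)$ is dyadic, every $s(g)$ is an integer, and $s(g_0)$ is a power of two. It is also close to $\lambda_{g_0}$, because $\lambda$ satisfies (4) as well. Consequently

$$
z':=z-\sum_{g\in\Gamma}\mu_g\, g
$$

is a dyadic point close to $p$, and it lies in $\operatorname{span}F'$ by (3) and (4). If the approximations are fine enough, then every $\mu_g$ is positive and $z'\in F'$. By induction $z'$ is good, and therefore so is $z$. $\square$

*Proof of Theorem 1.1.* Let $B$ be a $T$-cut of minimum capacity, and put $\tau:=w(B)$. The integer point $(w,\tau)$ belongs to $K(G,T)$, so Theorem 3.1 gives a dyadic feasible solution to $(D)$ of value $\tau$. Every $T$-join meets $B$, so no feasible solution has a larger value. $\square$

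## 4 A question

The value five cannot be dropped from Lemma 2.2. In the Petersen graph, take $R=T=V$ and let $B$ consist of the five spokes between two disjoint $5$-cycles. Then $B$ is a perfect matching, and each spoke is the only spoke of some perfect matching, but no perfect matching has exactly three spokes. We did not need to know that this example is special, since $5-1$ is a power of two just as $3-1$ is. Like the proof in [3], ours gives no absolute bound on the denominators. It also does not recover the sharp factor $2$ in the matching lattice theorem.

The argument following Claim 2 in §3 makes no use of the graph. For any ideal clutter, one can define the cone $K$ with the members in place of $T$-joins and the minimal covers in place of $T$-cuts. That argument shows that a positive answer to the following question would imply the Dyadic Conjecture for binary clutters.

**Question 4.1.** *Let $F\neq\{\mathbf 0\}$ be a face of the cone $K$ of an ideal binary clutter. Is there always a defining inequality $s\ge0$ of $K$ such that $s$ vanishes on a facet of $F$ and equals a power of two at some generator in $F$?*
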